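\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator*{\argmin}{argmin}

\title{Riemannian Projection-free Online Learning\\ via Two Squared Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projecting onto the feasible set is often the costliest step of an online algorithm, especially on a manifold. Hu, Wang and Abernethy showed that on Hadamard manifolds a separation oracle or a linear optimization oracle can take its place, and they proved five regret bounds. We give short proofs of all five. Each proof telescopes a potential made of two squared distances. With a separation oracle, we obtain adaptive regret $O(T^{1/2})$, $O(T^{3/4})$ and $O(T^{1/2})$ under full, one-point and two-point feedback, without shrinking the feasible set. With a linear optimization oracle, we obtain $O(T^{3/4})$ adaptive regret for geodesically convex losses and $O(T^{2/3})$ regret for strongly geodesically convex losses, without inner loops, blocks or a Frank--Wolfe convergence theorem. The bandit bounds no longer need a homogeneous or symmetric manifold, and the last bound sheds a logarithmic factor.
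\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner picks a point $x_t$ from a feasible set $\K$ in each of $T$ rounds and then suffers a convex loss $f_t(x_t)$. Its regret on an interval $I=[s,e]\subseteq[T]$ is
\[
\mathrm{Regret}(I):=\sum_{t\in I}f_t(x_t)-\min_{z\in\K}\sum_{t\in I}f_t(z).
\]
The usual regret is the case $I=[T]$, and the \emph{adaptive regret} \citep{HS09} is the maximum over $I$. A projection-free learner controls these quantities while accessing $\K$ through a separation oracle (SO) or a linear optimization oracle (LOO).

\citet{HWA23} brought this model to geodesically convex (gsc-convex) problems on Hadamard manifolds. Their main result is that $O(T)$ oracle calls suffice for the five guarantees in Table~\ref{tab}. Following \citet{GK22}, they build an \emph{infeasible projection} from each oracle: a routine whose output is at least as close as its input to every point of a target set. Most of their effort goes into these routines. We prove the same guarantees directly, by asking only that a weighted sum of two squared distances be under control.

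\begin{table}[ht]
\centering\small
\caption{The five guarantees, numbered as in \citet{HWA23}. Rows 1--4 bound adaptive regret (in expectation in rows 2 and 3), and row 5 bounds regret. The curvature constant $\zeta\ge1$ is given in Definition~\ref{def:const}.}\label{tab}
\medskip
\begin{tabular}{cclll}
\toprule
Thm. & Oracle & Setting & \citet{HWA23} & This paper\\
\midrule
\ref{thm:so} & SO & full information & $\frac52GR\sqrt{\zeta T}$ & $\frac52GR\sqrt{\zeta T}$\\
\ref{thm:one} & SO & bandit, one-point & $O(T^{3/4})$, homogeneous $\M$ & $O(T^{3/4})$\\
\ref{thm:two} & SO & bandit, two-point & $O(T^{1/2})$, symmetric $\M$ & $O(T^{1/2})$\\
\midrule
\ref{thm:loo} & LOO & gsc-convex & $O(\zeta^2T^{3/4})$ & $O(\zeta^{1/4}T^{3/4})$\\
\ref{thm:strong} & LOO & strongly gsc-convex & $O(\zeta T^{2/3}\log T)$ & $O(\zeta^{1/3}T^{2/3})$\\
\bottomrule
\end{tabular}
\end{table}

In detail:
\begin{itemize}
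\item Our proof of Theorem~\ref{thm:so} covers the algorithm of \citet{HWA23} with its original parameters. The other four guarantees are attained by simpler algorithms that use the same oracles.
\item In Theorem~\ref{thm:one} the loss is observed at the point played. The original algorithm observes it at a different, possibly infeasible, point.
\item Theorems~\ref{thm:loo} and~\ref{thm:strong} follow from a single one-round inequality, and use one oracle call per round.
\end{itemize}

There are two simplifications, one for each oracle.

For the SO, \citet{HWA23} contract $\K$ towards an interior point $p$. The contracted set may be non-convex, and handling contraction and dilation takes three arguments with variations of geodesics: their Lemmas 3 and 7, and Lemma 45 of \citet{WTHWS23}. We leave $\K$ alone and put a small weight on $d(\cdot,p)^2$ in the potential. A separation margin is then needed only at $p$, where it follows at once from the Lipschitz continuity of the exponential map. The same observation supplies feasible exploration points for the bandit problems.

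For the LOO, they run Frank--Wolfe with line search inside an infeasible projection, which in turn runs inside blocked gradient descent. Each of the three loops has its own analysis. We keep a feasible point and an auxiliary point, and move each by a prescribed amount per round. The unwanted terms in the two squared distances cancel.

\section{Related Work}

We list the closest results and the ideas we take from them.

\subsection{Projection-free OCO in Euclidean Space}

\textbf{Linear Optimization Oracle.}
Online Frank--Wolfe has regret $O(T^{3/4})$ \citep{HK12}, and $O(T^{2/3})$ for strongly convex losses \citep{WZ21,KG21}. \citet{GK22} obtained $O(T^{3/4})$ adaptive regret. Pulling an infeasible gradient iterate towards a feasible Frank--Wolfe iterate is their idea, and our Algorithm~\ref{alg:loo} may be seen as their method with each loop cut to one step. In offline optimization, \citet{AN22} also pair a feasible sequence with an infeasible one, at one oracle call per step.

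Two recent papers simplify the Euclidean analysis of static regret. \citet{WGKT26} analyze online Frank--Wolfe with a potential that includes the squared distance to the regularized leader. Their method adds up gradients taken at different points and treats the sum as a linear function, which has no direct analogue on a curved space. \citet{Agg26} gives a short analysis that keeps the blocks and an inner Frank--Wolfe loop, and shows that $T^{3/4}$ is the optimal dimension-free rate for $T$ oracle calls.

\textbf{Separation Oracle.}
Alternating between loss steps and constraint steps goes back to \citet{Pol67}. \citet{Mha22} and \citet{GK22} obtained $O(\sqrt T)$ regret from membership or separation oracles, and Algorithm~\ref{alg:so} is the Riemannian form of the latter method. Our bandit estimators are the spherical estimators of \citet{FKM05} and \citet{ADX10}, applied in a tangent space.

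\subsection{Online and Projection-free Optimization on Manifolds}

\textbf{Online Optimization.}
The basic inequality for a Riemannian gradient step is due to \citet{ZS16}. \citet{WTHWS23} treat online and bandit problems with projections; see also the monograph of \citet{WS26}. Their smoothing over geodesic balls is the source of the homogeneity and symmetry assumptions in Table~\ref{tab}. We smooth in the tangent space instead. This is the Greene--Wu convolution, which \citet{WHL21} used for gradient estimation and for bandit optimization over a geodesic ball.

\textbf{Projection-free Optimization.}
The Riemannian LOO and Frank--Wolfe step come from \citet{WS23}. The online results are those of \citet{HWA23}, and we know of no other proof of them.

\section{Preliminaries and Assumptions}

We fix notation and state all the geometry that the proofs use.

\textbf{Riemannian Manifolds.}
A Hadamard manifold $\M$ is a complete, simply connected Riemannian manifold of non-positive sectional curvature. Let $n\ge1$ be its dimension and $d$ its distance. Each exponential map $\Exp_x:T_x\M\to\M$ is a diffeomorphism. Its inverse $\Log_xy$ is smooth in $(x,y)$, and $\|\Log_xy\|=d(x,y)$. A set is gsc-convex if it contains the geodesic between any two of its points. A differentiable function $f$ is $\alpha$-strongly gsc-convex on such a set if all $x,y$ in the set satisfy
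\begin{equation}\label{eq:cvx}
f(y)\ge f(x)+\ip{\nabla f(x)}{\Log_xy}+\tfrac\alpha2d(x,y)^2.
\end{equation}
The case $\alpha=0$ is gsc-convexity. We write $\B_p(r)$ for the closed ball of radius $r$ about $p$.

\textbf{Optimization Oracles.}
Given $y$, the SO either confirms that $y\in\K$ or returns $u\in T_y\M$, which we scale to unit length, with
\begin{equation}\label{eq:so}
\ip{u}{\Log_yz}<0\qquad\text{for all }z\in\K.
\end{equation}
Given $x\in\K$ and $g\in T_x\M$, the LOO returns a point of $\argmin_{v\in\K}\ip{g}{\Log_xv}$.

The following assumptions, taken from \citet{HWA23}, hold throughout.

\begin{ass}
$\M$ is a Hadamard manifold with sectional curvatures in $[\kappa,0]$.
\end{ass}
\begin{ass}
$\K$ is closed and gsc-convex, and $\B_p(r)\subseteq\K\subseteq\B:=\B_p(R)$ with $r>0$.
\end{ass}
\begin{ass}
On $\B$, every $f_t$ is gsc-convex and has $\|\nabla f_t\|\le G$. In particular it is $G$-Lipschitz there.
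\end{ass}

\begin{defn}\label{def:const}
Let
\[
\zeta:=2R\sqrt{-\kappa}\coth(2R\sqrt{-\kappa})\ge1,\qquad
S(\ell):=\frac{\sinh(\ell\sqrt{-\kappa})}{\ell\sqrt{-\kappa}},\qquad
\rho:=\frac{r}{S(R+r)}\le r,
\]
with $\zeta=S=1$ if $\kappa=0$. Let $\Pi$ be the nearest-point map onto the ball $\B$. It needs no oracle: it fixes $\B$ and sends $y\notin\B$ to $\Exp_p(R\Log_py/d(p,y))$.
\end{defn}

\textbf{Comparison Inequalities.}
We use four standard facts. None of them involves $\K$ or an oracle.
\begin{itemize}
\item[(G1)] For all $x,y,z$ we have $\|\Log_xy-\Log_xz\|\le d(y,z)$ \citep[Ch.~V, Prop.~4.5]{Sak96}. Equivalently,
\[
2\ip{\Log_xy}{\Log_xz}\ge d(x,y)^2+d(x,z)^2-d(y,z)^2.
\]
\item[(G2)] For $x,z\in\B$ and all $v\in T_x\M$ \citep[Lemma 5]{ZS16},
\[
d(\Exp_xv,z)^2\le d(x,z)^2-2\ip{v}{\Log_xz}+\zeta\|v\|^2.
\]
\item[(G3)] Each function $d(\cdot,z)^2$ is convex along geodesics, and $d(\Pi y,z)\le d(y,z)$ for $z\in\B$ \citep[Props.~II.2.2 and II.2.4]{BH99}.
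\item[(G4)] $\Exp_x$ is $S(\ell)$-Lipschitz on $\{v:\|v\|\le\ell\}$. This is Rauch's comparison theorem \citep[Thms.~11.9 and 11.10]{Lee18}.
\end{itemize}

\section{Warm-up: the High-level Idea}\label{sec:warm}

Both algorithms start a round with a gradient step. If $y\in\B$ and $w=\Pi\Exp_y(-\eta g)$, then (G2) and (G3) give $d(w,y)\le\eta\|g\|$ and
\begin{equation}\label{eq:step}
d(w,q)^2\le d(y,q)^2+2\eta\ip{g}{\Log_yq}+\zeta\eta^2\|g\|^2\qquad\text{for all }q\in\B.
\end{equation}
The usual analysis applies \eqref{eq:step} with $q$ equal to the comparator $z$. We apply it at $z$ and at one more point. For the SO this point is the center $p$, and for the LOO it is the point $x$ being played. The potentials are
\[
\Psi(y):=(1-\delta)\,d(y,z)^2+\delta\,d(y,p)^2
\qquad\text{and}\qquad
\Phi(x,y):=d(y,z)^2+d(y,x)^2.
\]
An oracle step may increase the distance to $z$. In both cases the second term pays for the increase.

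\section{Riemannian OCO with a Separation Oracle}\label{sec:so}

The inner ball enters through one observation. By (G4), for every $y\in\B$,
\begin{equation}\label{eq:ball}
\Exp_y(\Log_yp+\rho b)\in\B_p(r)\subseteq\K\qquad\text{for all }b\in T_y\M\text{ with }\|b\|\le1.
\end{equation}
Indeed, the vectors $\Log_yp$ and $\Log_yp+\rho b$ have norm at most $R+r$, and they are at most $\rho=r/S(R+r)$ apart.

We state the algorithm for arbitrary vectors $g_t$, so that one lemma serves all three kinds of feedback.

\begin{algorithm}[ht]
\caption{Gradient descent with a separation oracle}\label{alg:so}
\KwData{bound $H$, step size $\eta=\frac{2R}{H\sqrt{\zeta T}}$, cut length $0<\gamma\le\frac{\rho}{\zeta\sqrt T}$ (by default, equality).}
$x_1=p$\;
\For{$t=1,\dots,T$}{
Receive $g_t\in T_{x_t}\M$ with $\|g_t\|\le H$, and set $y\leftarrow\Pi\Exp_{x_t}(-\eta g_t)$\;
\While{the SO at $y$ returns a unit vector $u$}{$y\leftarrow\Exp_y(-\gamma u)$ \quad(a \emph{cut})\;}
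$x_{t+1}=y$\;
}
\end{algorithm}

\begin{lemma}\label{lem:so}
(Proof in Appendix~\ref{app:so}) However the $g_t$ are chosen, Algorithm~\ref{alg:so} keeps $x_t\in\K$ and satisfies
\[
\sum_{t\in I}\ip{g_t}{-\Log_{x_t}z}\le\tfrac52HR\sqrt{\zeta T}
\qquad\text{for all intervals $I$ and all $z\in\K$.}
\]
It makes at most $T+4R^2\sqrt{T/\zeta}/(\gamma\rho)$ oracle calls. For the default $\gamma$ this is $(1+4\sqrt\zeta R^2/\rho^2)T$.
\end{lemma}

By \eqref{eq:cvx}, the first guarantee is a special case.

\begin{thm}\label{thm:so}
Run Algorithm~\ref{alg:so} with $H=G$, playing $x_t$ and taking $g_t=\nabla f_t(x_t)$. The adaptive regret is at most $\frac52GR\sqrt{\zeta T}$, and the SO is called $O(T)$ times.
\end{thm}

\begin{remark}
Algorithm 3 of \citet{HWA23}, tuned as in their Theorem 1, is the case $\gamma=\rho/(2S(2R+r)\sqrt T)$. Lemma~\ref{lem:so} covers this value, because $a\coth a\le1+a^2/3\le2\sinh(a)/a$ gives $\zeta\le2S(2R+r)$.
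\end{remark}

We turn to bandit feedback. Here the losses are fixed in advance (Remark~\ref{rem:adv} removes this restriction), and the expected adaptive regret is $\max_I\E\,\mathrm{Regret}(I)$, evaluated at the points played. For $x\in\K$ and $\tau\in(0,1]$, define the exploration map
\[
Q_x(b):=\Exp_x\bigl(\tau(\Log_xp+\rho b)\bigr),\qquad b\in T_x\M,\quad\|b\|\le1.
\]
The point $Q_x(b)$ lies on the geodesic from $x$ to a point of the form \eqref{eq:ball}, so it is feasible. By (G4), $Q_x$ is $\tau r$-Lipschitz. The Euclidean spherical estimator for $f_t\circ Q_x$ behaves on average like a gradient at $x$.

\begin{lemma}\label{lem:est}
(Proof in Appendix~\ref{app:est}) There is a constant $C$, depending only on $\K\subseteq\M$, with the following property. Let $x,z\in\K$, let $u$ be uniform on the unit sphere of $T_x\M$, and put $\bar g=\frac{n}{\tau\rho}\E[f_t(Q_x(u))u]$. Then every $q$ in the image of $Q_x$ satisfies
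\[
f_t(q)-f_t(z)\le\ip{\bar g}{-\Log_xz}+C\tau GR.
\]
\end{lemma}

In the next two theorems, $u_t$ is a fresh uniform unit vector in $T_{x_t}\M$ and $q_t^\pm=Q_{x_t}(\pm u_t)\in\K$. The bounds of \citet{HWA23} likewise contain a constant depending on $\K$.

\begin{thm}\label{thm:one}
(Proof in Appendix~\ref{app:bandit}) Suppose $|f_t|\le M$ on $\K$. Run Algorithm~\ref{alg:so} with $\tau=T^{-1/4}$ and $H=nM/(\tau\rho)$, playing $q_t^+$ and taking $g_t=\frac{n}{\tau\rho}f_t(q_t^+)u_t$. The expected adaptive regret is at most
\[
\Bigl(\frac{5nM\sqrt\zeta}{2\rho}+CG\Bigr)R\,T^{3/4},
\]
and the SO is called $O(T)$ times.
\end{thm}

\begin{thm}\label{thm:two}
(Proof in Appendix~\ref{app:bandit}) Run Algorithm~\ref{alg:so} with $\tau=T^{-1/2}$ and $H=nGr/\rho$, playing $q_t^+$ and $q_t^-$ and taking $g_t=\frac{n}{2\tau\rho}(f_t(q_t^+)-f_t(q_t^-))u_t$. Each of the sequences $(q_t^+)$ and $(q_t^-)$ has expected adaptive regret at most
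\[
\Bigl(\frac{5nr\sqrt\zeta}{2\rho}+C\Bigr)GR\sqrt T,
\]
and the SO is called $O(T)$ times.
\end{thm}

\section{Riemannian OCO with a Linear Optimization Oracle}\label{sec:loo}

Algorithm~\ref{alg:loo} plays $x_t$ and takes gradient steps from an auxiliary point $y_t$. As in Algorithm 8 of \citet{HWA23}, gradients are evaluated in $\B$, possibly outside $\K$. After the gradient step, the played point makes one Frank--Wolfe step towards the auxiliary point. The auxiliary point moves towards the played point with the same step size.

\begin{algorithm}[ht]
\caption{Gradient descent with one linear optimization per round}\label{alg:loo}
\KwData{step sizes $0<\eta_t\le\frac{R}{\zeta G}$, and $\sigma_t=\bigl(\frac{\eta_t^2G^2}{\zeta R^2}\bigr)^{1/3}$.}
$x_1=y_1=p$\;
\For{$t=1,\dots,T$}{
Play $x_t$, and set $w_t=\Pi\Exp_{y_t}(-\eta_t\nabla f_t(y_t))$\;
$v_t\in\argmin_{v\in\K}\ip{-\Log_{x_t}w_t}{\Log_{x_t}v}$\;
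$x_{t+1}=\Exp_{x_t}(\sigma_t\Log_{x_t}v_t)$, \quad $y_{t+1}=\Exp_{w_t}(\sigma_t\Log_{w_t}x_t)$\;
}
\end{algorithm}

The bound on $\eta_t$ says exactly that $\sigma_t\le1/\zeta$. In particular $\sigma_t\le1$, so $x_t\in\K$ and $y_t\in\B$ by convexity of these sets.

\begin{lemma}\label{lem:loo}
(Proof in Appendix~\ref{app:loo}) Let $f_t$ satisfy \eqref{eq:cvx} on $\B$ with $\alpha\ge0$. Fix $z\in\K$ and write $\Phi_t=d(y_t,z)^2+d(y_t,x_t)^2$. Then
\[
f_t(x_t)-f_t(z)\le\frac{(1-\alpha\eta_t)\Phi_t-\Phi_{t+1}}{2\eta_t}+9\bigl(\zeta G^4R^2\eta_t\bigr)^{1/3}.
\]
\end{lemma}

Summing this inequality for two choices of step size gives the remaining guarantees.

\begin{thm}\label{thm:loo}
(Proof in Appendix~\ref{app:thmloo}) If $T\ge\zeta$, run Algorithm~\ref{alg:loo} with $\eta_t=\frac RG\zeta^{-1/4}T^{-3/4}$. Otherwise always play $p$. The adaptive regret is at most $13\,GR\,\zeta^{1/4}T^{3/4}$, and the LOO is called at most $T$ times.
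\end{thm}

\begin{thm}\label{thm:strong}
(Proof in Appendix~\ref{app:strong}) Let the losses be $\alpha$-strongly gsc-convex on $\B$ with $\alpha>0$. Run Algorithm~\ref{alg:loo} with $\eta_t=(\alpha t+\zeta G/R)^{-1}$. For every $T$, the regret is at most $14\,(\zeta G^4R^2/\alpha)^{1/3}T^{2/3}$, and the LOO is called $T$ times.
\end{thm}

\begin{remark}
These bounds imply the explicit ones of \citet{HWA23}. The bound in their Theorem 4 is a sum of positive terms, one of which is $\sqrt{180}\,GR\zeta T^{3/4}$, and $13<\sqrt{180}$. The bound in their Theorem 5 is $(20\sqrt3\zeta+1)(G^4R^2/\alpha)^{1/3}T^{2/3}$ times $1+\frac23\ln(\sqrt TG/(\alpha R))$, with $\zeta T$ calls. The last factor is at least $1$ because $\alpha R\le G$ (Appendix~\ref{app:strong}).
\end{remark}

\section{Conclusion and Perspective}

All five guarantees of \citet{HWA23} follow from three short lemmas and standard comparison geometry. Adding a second squared distance to the potential removes the need to analyze infeasible projections.

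Two questions are left open. The number of SO calls still grows exponentially in $R\sqrt{-\kappa}$, through $\rho$, and we do not know whether a dimension-free method can avoid this. It would also be useful to have a version of Algorithm~\ref{alg:loo} that evaluates gradients only in $\K$.

\appendix

\section{Omitted Proofs in Section~\ref{sec:so}}

\subsection{Proof of Lemma~\ref{lem:so}}\label{app:so}
\begin{proof}
Fix $z\in\K$ and put $\delta=1/(2\sqrt T)$, so that $\zeta\gamma\le2\delta\rho\le\rho$. Let $\Psi=(1-\delta)d(\cdot,z)^2+\delta d(\cdot,p)^2$.

\emph{Cuts.} Consider a cut $y^+=\Exp_y(-\gamma u)$ from a point $y\in\B$. Applying \eqref{eq:so} to the point \eqref{eq:ball} with $b=u$ gives $\ip{u}{\Log_yp}<-\rho$. Also $\ip{u}{\Log_yz}<0$. So (G2) yields
\[
d(y^+,z)^2\le d(y,z)^2+\zeta\gamma^2,\qquad
d(y^+,p)^2\le d(y,p)^2-2\gamma\rho+\zeta\gamma^2.
\]
Hence a cut lowers $d(\cdot,p)^2$ by at least $\gamma\rho$. The while loop therefore stays in $\B$ and stops, necessarily at a point of $\K$. Moreover,
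\[
\Psi(y^+)-\Psi(y)\le\zeta\gamma^2-2\delta\gamma\rho\le0.
\]

\emph{Regret.} Average \eqref{eq:step} over $q=z$ and $q=p$ with weights $1-\delta$ and $\delta$. Since cuts do not increase $\Psi$,
\[
\Psi(x_{t+1})\le\Psi(x_t)+2\eta\ip{g_t}{\Log_{x_t}z}+2\eta\delta\ip{g_t}{\Log_{x_t}p-\Log_{x_t}z}+\zeta\eta^2H^2.
\]
By (G1), the last inner product is at most $HR$. Sum over $I$ and use $0\le\Psi\le4R^2$ on $\B$:
\[
\sum_{t\in I}\ip{g_t}{-\Log_{x_t}z}\le\frac{2R^2}{\eta}+\frac{\zeta\eta H^2T}{2}+\delta HRT
=2HR\sqrt{\zeta T}+\tfrac12HR\sqrt T\le\tfrac52HR\sqrt{\zeta T}.
\]

\emph{Oracle calls.} The non-negative quantity $d(\cdot,p)^2$ starts at $0$. A gradient step moves by at most $\eta H$ between points of $\B$, so it raises this quantity by at most $2R\eta H$. The total number $N$ of cuts therefore satisfies $N\gamma\rho\le2R\eta HT=4R^2\sqrt{T/\zeta}$. The oracle is called $T+N$ times.
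\end{proof}

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}
\begin{proof}
Let $D_{x,y}:T_x\M\to T_y\M$ be the differential of $\Exp_x$ at $\Log_xy$. The vector $D_{x,y}\Log_xz-\Log_yz$ is smooth in $(x,y,z)$. It vanishes when $y=x$, since $D_{x,x}$ is the identity. Its norm is Lipschitz on the compact set $\K^3$, so there is a constant $C_0$ with
\begin{equation}\label{eq:C}
\|D_{x,y}\Log_xz-\Log_yz\|\le C_0\,d(x,y)\qquad\text{for all }x,y,z\in\K.
\end{equation}

Let $F=f_t\circ Q_x$, a differentiable Lipschitz function on the unit ball of $T_x\M$. For $b$ in this ball, the point $y=Q_x(b)\in\K$ has $d(x,y)\le2\tau R$ and $d(y,q)\le2\tau r\le2\tau R$. The chain rule, \eqref{eq:C} and \eqref{eq:cvx} give
\begin{align*}
\frac1{\tau\rho}\ip{\nabla F(b)}{\Log_xz}
&=\ip{\nabla f_t(y)}{D_{x,y}\Log_xz}\\
&\le f_t(z)-f_t(y)+2C_0\tau GR\\
&\le f_t(z)-f_t(q)+2(C_0+1)\tau GR.
\end{align*}
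Average over $b$ uniform in the unit ball. By the divergence theorem, $\E\nabla F(b)=n\E[F(u)u]=\tau\rho\,\bar g$. This proves the claim with $C=2(C_0+1)$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:one} and~\ref{thm:two}}\label{app:bandit}
\begin{proof}
In both cases $\|g_t\|\le H$. For one point this holds because $|f_t|\le M$, and for two points because $d(q_t^+,q_t^-)\le2\tau r$. So Lemma~\ref{lem:so} applies to every outcome, and it bounds the number of calls.

Since $u_t$ and $-u_t$ have the same law, both estimators have conditional mean $\bar g_t$ given the past, where $\bar g_t$ is the vector of Lemma~\ref{lem:est} at $x=x_t$. For an interval $I$ and $z\in\K$, Lemmas~\ref{lem:est} and~\ref{lem:so} give
\begin{equation}\label{eq:bandit}
\sum_{t\in I}\bigl(f_t(q_t^\pm)-f_t(z)\bigr)\le\tfrac52HR\sqrt{\zeta T}+C\tau GRT+Z(z),
\qquad Z(z):=\sum_{t\in I}\ip{g_t-\bar g_t}{\Log_{x_t}z}.
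\end{equation}
For each fixed $z$ we have $\E Z(z)=0$. Take $z$ to minimize $\sum_{t\in I}f_t$ over $\K$, and substitute $H$ and $\tau$.
\end{proof}

\begin{remark}\label{rem:adv}
Like the proofs of \citet{HWA23}, this argument uses a non-random comparator. The rates also hold when $f_t$ depends on earlier plays and the comparator is chosen in hindsight. Inequality \eqref{eq:bandit} is unchanged. By (G1) and Azuma's inequality, $Z(z)-Z(z')$ is sub-Gaussian with parameter $2H\sqrt T\,d(z,z')$. By (G4), $\K$ has $\epsilon$-covering number $N(\epsilon)=O(\epsilon^{-n})$. Dudley's inequality \citep[Thm.~8.1.3]{Ver18} then bounds $\E\sup_zZ(z)$ by a constant times $H\sqrt T\int_0^{2R}\sqrt{\log N(\epsilon)}\,d\epsilon=O(H\sqrt T)$.
\end{remark}

\section{Omitted Proofs in Section~\ref{sec:loo}}

\subsection{Proof of Lemma~\ref{lem:loo}}\label{app:loo}
\begin{proof}
Drop the index $t$, write $x^+,y^+$ for $x_{t+1},y_{t+1}$, and put $\Delta=d(w,x)$. All points below lie in $\B$.

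\emph{The oracle step.} The choice of $v$ and (G1) give
\[
2\ip{\Log_xv}{\Log_xw}\ge2\ip{\Log_xz}{\Log_xw}\ge\Delta^2+d(x,z)^2-d(w,z)^2.
\]
Inserting this into (G2) gives the first line below. The other two lines are convexity (G3) along the geodesic from $w$ to $x$, with $d(x,x^+)\le2\sigma R$ used in the third:
\begin{align*}
d(w,x^+)^2&\le\Delta^2-\sigma\Delta^2-\sigma\bigl(d(x,z)^2-d(w,z)^2\bigr)+4\zeta\sigma^2R^2,\\
d(y^+,z)^2&\le d(w,z)^2+\sigma\bigl(d(x,z)^2-d(w,z)^2\bigr),\\
d(y^+,x^+)^2&\le d(w,x^+)^2+4\sigma^2R^2.
\end{align*}
When the three lines are added, the brackets cancel:
\begin{equation}\label{eq:oracle}
\Phi(x^+,y^+)\le\Phi(x,w)-\sigma\Delta^2+8\zeta\sigma^2R^2.
\end{equation}

\emph{The gradient step.} Add \eqref{eq:step} for $q=z$ and $q=x$, and bound both inner products by \eqref{eq:cvx}:
\begin{equation}\label{eq:grad}
\Phi(x,w)\le(1-\alpha\eta)\Phi(x,y)-2\eta\bigl(f(x)-f(z)\bigr)+4\eta\bigl(f(x)-f(y)\bigr)+2\zeta\eta^2G^2.
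\end{equation}
Here $f(x)-f(y)\le G\,d(x,y)\le G(\Delta+\eta G)$. So \eqref{eq:oracle} and \eqref{eq:grad} give
\begin{align*}
2\eta\bigl(f(x)-f(z)\bigr)\le{}&(1-\alpha\eta)\Phi(x,y)-\Phi(x^+,y^+)\\
&+\bigl(4\eta G\Delta-\sigma\Delta^2\bigr)+(4+2\zeta)\eta^2G^2+8\zeta\sigma^2R^2.
\end{align*}
The last three terms are at most $4$, $6$ and $8$ times $\eta^2G^2/\sigma$. This follows, respectively, by maximizing over $\Delta$, from $1\le\zeta\le1/\sigma$, and from the definition of $\sigma$. Divide by $2\eta$ and note that $\eta G^2/\sigma=(\zeta G^4R^2\eta)^{1/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loo}}\label{app:thmloo}
\begin{proof}
If $T<\zeta$, playing $p$ has regret at most $GRT\le GR\zeta^{1/4}T^{3/4}$ on any interval. If $T\ge\zeta$, the constant step size satisfies $\eta\le R/(\zeta G)$. Sum Lemma~\ref{lem:loo} over $I$ with $\alpha=0$, and use $0\le\Phi_t\le8R^2$:
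\[
\mathrm{Regret}(I)\le\frac{4R^2}{\eta}+9T\bigl(\zeta G^4R^2\eta\bigr)^{1/3}=(4+9)\,GR\,\zeta^{1/4}T^{3/4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}\label{app:strong}
\begin{proof}
Let $\Lambda=(\zeta G^4R^2/\alpha)^{1/3}T^{2/3}$. We have $1/\eta_t-\alpha=1/\eta_{t-1}$, where $1/\eta_0=\zeta G/R$, so the potentials in Lemma~\ref{lem:loo} telescope. Using $\Phi_1\le R^2$, $\eta_t\le1/(\alpha t)$ and $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$, we get
\[
\mathrm{Regret}([T])\le\tfrac12\zeta GR+\tfrac{27}2\Lambda.
\]
To absorb the first term, apply \eqref{eq:cvx} in both directions between two points $\Exp_p(\pm Ru)$ with $\|u\|=1$, and add. This gives $4\alpha R^2\le4GR$, that is, $\alpha R\le G$. Hence
\[
\Lambda\ge GR\,\zeta^{1/3}T^{2/3}\ge GR\min\{\zeta,T\}.
\]
If $T\ge\zeta$, the regret is therefore at most $14\Lambda$. If $T<\zeta$, the Lipschitz bound $\mathrm{Regret}([T])\le2GRT\le2\Lambda$ suffices.
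\end{proof}

\end{document}
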